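# Global Stochastic Pose Filter on SE(3) with Sharp Range Dependence for Bounded-Speed Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies pose filtering on $\mathbb{SE}(3)$ when the velocity sensors are biased and every sensor carries white noise of unknown bounded covariance. The body observes one landmark and at least two directions, without bias. Its motion is independent of the noise and has bounded speed, but its range $\ell$ from the landmark and its angular velocity may be unbounded. Let $\varepsilon$ be a small design constant that bounds the landmark and direction noise up to a constant factor. A finite-dimensional filter is given whose mean-square errors, from every initial estimate and up to a vanishing transient, are $O(\varepsilon)$ in attitude and $O(\varepsilon\ell)$ in the translational part of the group error. With three independent directions and a known bound $\sqrt\mu\le1$ on the velocity bias, the mean-square inertial position error is $O(\varepsilon\ell(1+\mu\varepsilon\ell)^{1/3})$. These three orders are shown to be minimax optimal. If the bias is constant, the angular velocity is bounded and $\ell\le L$, then two directions suffice to estimate the bias consistently and to reach an ultimate mean-square position error $O(\varepsilon L)$.

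## 1. Introduction

The pose problem asks for the attitude and position of a rigid body, given its measured velocities and body-frame observations of known landmarks and directions. Static solutions fit a rotation to the observations [4, 5] and are sensitive to noise. Complementary filters on $\mathbb{SO}(3)$ and $\mathbb{SE}(3)$ [6, 7] also use the velocities, and converge almost globally in the absence of noise.

Hashim, Brown and McIsaac [1, Theorem 2] allowed white velocity noise of unknown covariance, in addition to a constant bias. Their theorem states that the filter errors are semi-globally uniformly ultimately bounded in mean square. Results of the same type appear in [2, 3]. The theorem in [1] excludes initial attitude errors of a half turn, and it bounds the bias error without making it converge. Its proof identifies the reconstructed pose with the true one, so landmark and direction noise do not enter. Its covariance bound contains the position estimate, so the ultimate bound presupposes a bounded position.

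Global convergence is known for exact measurements. Wang and Tayebi [8] obtained it with hybrid observers. Chang [10] obtained it by embedding the group in a vector space, as done earlier for attitude in [9]. Both [8] and [10] assume bounded pose and velocity. Liu and Shen [11] combined such an embedding with a least-squares reconstruction, with global results without bias and semi-global results with bias. For noisy outputs, [12] gives a mean-square bound for an invariant Kalman filter with small initial error, and [13] gives a Cramér–Rao bound for attitude.

These results do not determine how accuracy depends on the distance from the landmark. At range $\ell$, a mean-square attitude error $\varepsilon$ suggests a mean-square position error $\varepsilon\ell^2$. The optimal order is much smaller. For motions that have bounded speed and are independent of the noise, and for unbiased landmark and direction sensors, this work

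1. gives a filter with mean-square bounds from every initial estimate, with all sensors noisy and no bound on range or angular velocity (Theorem 1);
2. makes the bias error converge to zero when the bias is constant and the range and angular velocity are bounded (Theorem 2); and
3. proves that no estimator improves the worst-case orders in noise level, range and bias size (Theorem 3).

For inertial position under an uncompensated bias, the upper bound matches the lower bound only when three independent directions are measured.

Several tools are borrowed. The embedding and reconstruction follow [4, 5, 9–11]. The exponents $1$ and $4/3$ are those of tracking a scalar Brownian signal [14] and a scalar Lipschitz signal [15] in white noise. The corrector in Section 4 is the perturbed test function device of averaging theory [16], and Section 5 uses Le Cam's two-point method [17]. The new elements are the two gains scheduled on the estimated range, their global analysis, and the motions that prove optimality.

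Section 2 fixes notation and Section 3 formulates the problem. Section 4 presents the filter and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Mathematical Notation and Background

The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The matrix $[x]_\times$ satisfies $[x]_\times y=x\times y$, and $\Upsilon_a(A)$ is the vector with $[\Upsilon_a(A)]_\times=(A-A^\top)/2$. The projection onto the closed ball of radius $r$ about the origin is $\Pi_r$. For $R\in\mathbb{SO}(3)$,
$$\|R\|_I=\tfrac14{\rm Tr}(I-R)=\tfrac18\|I-R\|^2 .$$
In terms of the Rodriguez vector $\rho$ this equals $|\rho|^2/(1+|\rho|^2)$. It is the attitude error controlled by the potential function of [1], and the one bounded here.

The drift of a scalar Itô process $X$ is written $\mathcal LX$. If $dx=a\,dt+B\,d\beta$, with $\beta$ a standard Brownian motion, then for $n\ge2$
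$$\mathcal L|x|^n\le n|x|^{n-2}\Big(x^\top a+\tfrac{n-1}2\|B\|^2\Big).\tag{1}$$

## 3. Problem Formulation in Stochastic Sense

The pose $\boldsymbol T=(R,P)\in\mathbb{SE}(3)$ obeys
$$\dot R=R[\Omega]_\times,\qquad \dot P=RV.\tag{2}$$
The integrated readings $W,U$ of the velocity sensors satisfy
$$dW=(\Omega+b_\Omega)dt+dM_\Omega,\qquad dU=(V+b_V)dt+dM_V,\tag{3}$$
with bias $b=(b_\Omega,b_V)$ and noise $M=(M_\Omega,M_V)$.

**Assumption 1.** The body-frame vectors of at least one known landmark and at least two known non-collinear directions are measured, with additive white noise and no bias.

Place the inertial origin at the landmark, or at a weighted center of the landmarks. Let $m\in\{2,3\}$ be the dimension of the span of the directions, and choose the axes so that $e_1,\dots,e_m$ span it. Put
$$y=R^\top P,\qquad a_i=R^\top e_i,\qquad \ell=\sqrt{1+|P|^2}.$$
Thus $\dot y=-\Omega\times y+V$. The quantity $\ell$ is called the range. Fixed linear combinations of the readings give
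$$dz_0=y\,dt+\varepsilon\,dN_0,\qquad dz_i=a_i\,dt+\varepsilon\,dN_i\quad(1\le i\le m).\tag{4}$$

**Assumption 2.** The noises are $M=\int Q\,d\beta$ and $(N_0,\dots,N_m)=\int Q'd\beta$. The matrices $Q,Q'$ are unknown and progressively measurable, with $\|Q\|_{\rm op}\le\Gamma$, $\|Q'\|_{\rm op}\le\Lambda$ and $\Gamma\ge1$. The motion and the bias are unknown deterministic functions of time, $\Omega$ is locally integrable, $|b(t)|\le\Gamma$, and
$$\varepsilon\max\{\Gamma^2,\ \sup_t|V(t)|\}\le1/60.\tag{5}$$

The noises may be correlated. The constant $\Lambda$ is arbitrary and is not used by the filter. Any bounded speed and any noise level can therefore be accommodated by decreasing $\varepsilon$ and increasing $\Lambda$. Below, $C$ denotes constants that depend only on $\Gamma$ and $\Lambda$.

For estimates $\hat{\boldsymbol T}=(\hat R,\hat P)$ and $\hat b$, the group error $\boldsymbol T\hat{\boldsymbol T}^{-1}$ and the bias error are, as in [1],
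$$\tilde R=R\hat R^\top,\qquad \tilde P=P-\tilde R\hat P,\qquad \tilde b=b-\hat b.\tag{6}$$
Since $|\tilde P|=|y-\hat R^\top\hat P|$, the error $\tilde P$ measures position in the body frame. The inertial error $P-\hat P$ needs a separate bound.

**Lemma 1.** Let $\vartheta$ be a deterministic continuous function with $0<\vartheta\le2\varepsilon\ell$, and put $\tau(t)=\int_s^tdr/\vartheta(r)$. Then $|d\log\ell/d\tau|\le1/30$. Suppose that an Itô process $X\ge0$ satisfies
$$\mathcal LX\le(f-X)/\vartheta,\qquad f\ge0,\qquad \mathbb Ef\le g(\ell)\qquad\text{on }[s,t],$$
where $g$ is nondecreasing and $g(x)/x^{10}$ is nonincreasing. Then
$$\mathbb EX(t)\le \exp(-\tau(t))\,\mathbb EX(s)+2g(\ell(t)).$$

**Proof.** The first claim follows from $|\dot\ell|\le|V|$ and (5). Apply Itô's formula to $\exp(\tau)X$, localize, and use Fatou's lemma. This gives
$$\mathbb EX(t)\le \exp(-\tau(t))\mathbb EX(s)+\int_s^t\exp(\tau(r)-\tau(t))\,g(\ell(r))\,d\tau(r).$$
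By the first claim, $g(\ell(r))\le g(\ell(t))\exp((\tau(t)-\tau(r))/3)$, and the result follows. ∎

**Lemma 2.** Suppose that $(M,N_0,\dots,N_m)$ is a standard Brownian motion. Consider two hypotheses on the motion and bias, and let $\partial$ denote the difference between them. Put
$$\mathcal K=\frac12\int_0^t\Big(|\partial(\Omega+b_\Omega)|^2+|\partial(V+b_V)|^2+\frac{\|\partial R\|^2+|\partial y|^2}{\varepsilon^2}\Big)ds .$$
Let $x$ be a vector determined by the hypothesis, and let $\hat x$ be any estimate from the data on $[0,t]$. Under one of the two hypotheses, $\mathbb E|\hat x-x|^2\ge|\partial x|^2\exp(-\mathcal K)/16$.

**Proof.** By the Cameron–Martin formula, the Kullback–Leibler divergence between the two laws is at most $\mathcal K$. Every test then errs under one hypothesis with probability at least $\exp(-\mathcal K)/4$ [17, Theorem 2.2]. Apply this to the test that selects the value of $x$ nearer to $\hat x$. ∎

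## 4. Range-Scheduled Stochastic Complementary Filter on SE(3)

### 4.1 Nonlinear Stochastic Pose Filter in Itô Sense

The filter has states $\bar R\in\mathbb R^{3\times3}$ and $\hat y,\bar P\in\mathbb R^3$. The gain of $\hat y$ increases with range, because gyro noise is multiplied by $|y|$. The gain of $\bar P$ decreases with range, because direction noise is also multiplied by $|y|$ and must be averaged for longer.

Fix $\mu\in[0,1]$, and for $x\ge1$ define
$$\theta(x)=\frac{\varepsilon x}{(1+\mu\varepsilon x)^{1/3}},\qquad F(x)=\varepsilon x(1+\mu\varepsilon x)^{1/3},\qquad D(x)=\begin{cases}\theta(x),&m=3,\\ \varepsilon x,&m=2.\end{cases}$$
The function $\theta$ is increasing, $\theta(x)/x$ is nonincreasing, and
$$\varepsilon/2\le\theta(x)\le\varepsilon x\le F(x)=\varepsilon^2x^2/\theta(x),\qquad \mu\,\theta(x)^2\le F(x).\tag{7}$$

Let $\hat b$ be any progressively measurable bias estimate with $|\hat b|\le2\Gamma$, for example $\hat b=0$. Put
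$$d\hat W=dW-\hat b_\Omega dt,\qquad d\hat U=dU-\hat b_Vdt,\qquad \hat\ell=\sqrt{1+|\hat y|^2},\qquad \bar a_i=\bar R^\top e_i .$$
If $m=2$, define a third channel by $dz_3=\bar a_1\times dz_2$. With $Z=[z_1,z_2,z_3]^\top$, consider the Itô equations
$$d\bar R=\bar R[d\hat W]_\times+\frac1\varepsilon(dZ-\bar R\,dt),\tag{8}$$
$$d\hat y=\hat y\times d\hat W+d\hat U+\frac{\hat\ell}\varepsilon(dz_0-\hat y\,dt),\tag{9}$$
$$d\bar P=\bar R\,d\hat U+\frac1{\theta(\hat\ell)}(dZ\,\hat y-\bar P\,dt)-\frac1\varepsilon(\bar P-\Pi_{4\hat\ell}\bar P)\,dt.\tag{10}$$
The pose estimate is a measurable choice of
$$\hat R\in\mathop{\rm argmin}_{S\in\mathbb{SO}(3)}\big\{\|S-\bar R\|^2+|S\hat y-\bar P|^2\big\},\qquad \hat P=\hat R\hat y.\tag{11}$$
This is Wahba's problem for the matrix $\bar R+\bar P\hat y^\top$, and one singular value decomposition solves it [5].

**Theorem 1.** Let Assumptions 1 and 2 hold. From every deterministic initial state, (8)–(10) have a unique strong solution on $[0,\infty)$. Put
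$$E_0=2+|P(0)|+\|\bar R(0)\|+|\hat y(0)|+|\bar P(0)|,\qquad t_0=34\,\varepsilon\log(E_0/\varepsilon).$$
Let $t_1\ge t_0$ and $\delta\in[0,3\Gamma]$ be such that $\mathbb E|\tilde b(t)|^4\le\delta^4$ for $t\ge t_1$, and put
$$\Phi(t)=\exp\Big(-\int_{t_1}^t\frac{ds}{2\theta(\ell(s))}\Big).$$
Then for all $t\ge t_1$, with $\ell=\ell(t)$,
$$\mathbb E\|\tilde R\|_I\le C(\varepsilon+\Phi),\tag{12}$$
$$\big(\mathbb E|\tilde P|^8\big)^{1/4}\le C\varepsilon\ell,\tag{13}$$
$$\mathbb E|P-\hat P|^2\le C\big(F(\ell)+\delta^2D(\ell)^2+\ell^2\Phi\big).\tag{14}$$
The transient $\ell^2\Phi$ tends to zero. If $\ell\le L$ at all times, then $\Phi(t)\le\exp(-(t-t_1)/(2\varepsilon L))$.

The value $\delta=3\Gamma$ is always admissible. If $m=3$ and $\delta^2\le\mu$, then (7) absorbs the middle term of (14) into $F(\ell)$.

**Proof.** Write
$$\Delta=\bar R-R,\quad \Delta_i=\bar a_i-a_i,\quad \nu=1+\|\Delta\|,\quad \tilde y=\hat y-y,\quad p=\bar P-P,$$
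and abbreviate $\theta=\theta(\ell)$ and $\hat\theta=\theta(\hat\ell)$. Note that $|\hat\ell-\ell|\le|\tilde y|$.

*Step 1: the attitude state.* The direction channels satisfy $dZ=(R+\mathcal A\Delta)dt+\varepsilon\,dN$, where $N=[N_1,N_2,N_3]^\top$. If $m=3$, then $\mathcal A=0$. If $m=2$, then
$$\mathcal A\Delta=e_3(\Delta_1\times a_2)^\top,\qquad dN_3=\bar a_1\times dN_2 .$$
In both cases $\mathcal A$ is a deterministic linear map of norm at most one, and
$$d\Delta=\mathcal N\Delta\,dt+\bar R[\tilde b_\Omega dt+dM_\Omega]_\times+dN,\qquad \mathcal N\Delta=\Delta[\Omega]_\times-\frac{\Delta-\mathcal A\Delta}\varepsilon .\tag{15}$$

For $i\le m$, the diffusion coefficient of $\Delta_i$ has squared norm at most $4\Gamma^2|\Delta_i|^2+C$. The term in $\Omega$ is orthogonal to $\Delta_i$, and $\Delta_i^\top(\bar a_i\times\tilde b_\Omega)=\Delta_i^\top(a_i\times\tilde b_\Omega)$. By (1), (5) and Young's inequality,
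$$\mathcal L|\Delta_i|^{16}\le16|\Delta_i|^{14}\Big(-\big(\tfrac1\varepsilon-30\Gamma^2\big)|\Delta_i|^2+C|\Delta_i|+C\Big)\le\frac{C\varepsilon^8-2|\Delta_i|^{16}}\varepsilon .$$
For $i=3>m$, the bracket also contains $|\Delta_1||\Delta_3|/\varepsilon+C|\Delta_1|^2$. By Young's inequality this adds $C_1|\Delta_1|^{16}/\varepsilon$ to the last bound, for some $C_1=C_1(\Gamma,\Lambda)$. Hence $X=(1+C_1)|\Delta_1|^{16}+|\Delta_2|^{16}+|\Delta_3|^{16}$ satisfies
$$\mathcal LX\le(C\varepsilon^8-X)/\varepsilon.\tag{16}$$

*Step 2: the landmark state.* From (9),
$$d\tilde y=\Big(-\Omega\times\tilde y-\frac{\hat\ell}\varepsilon\tilde y+\hat y\times\tilde b_\Omega+\tilde b_V\Big)dt+\hat y\times dM_\Omega+dM_V+\hat\ell\,dN_0 .$$
The bias terms and the diffusion coefficient are bounded by $C\hat\ell$. Let $n\in\{8,18\}$. Using (1), $\hat\ell\le\ell+|\tilde y|$ and Young's inequality,
$$\mathcal L|\tilde y|^n\le\frac{\hat\ell}\varepsilon\big(-n|\tilde y|^n+C\varepsilon|\tilde y|^{n-1}+C\varepsilon\ell|\tilde y|^{n-2}\big)\le\frac{\hat\ell}\varepsilon\big(-2|\tilde y|^n+C_2(\varepsilon\ell)^{n/2}\big),$$
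with $C_2=C_2(\Gamma,\Lambda)$. If $|\tilde y|^n\ge C_2(\varepsilon\ell)^{n/2}$, the last bracket is at most $-|\tilde y|^n$. Otherwise $\hat\ell\le C\ell$. In both cases
$$\mathcal L|\tilde y|^n\le\frac1\varepsilon\big(-\hat\ell\,|\tilde y|^n+C\ell(\varepsilon\ell)^{n/2}\big).\tag{17}$$

This also settles existence. Equation (8) is linear. Equation (9) has locally Lipschitz coefficients, and (17) excludes explosion. Given their solutions, (10) is globally Lipschitz in $\bar P$.

*Step 3: moment bounds after time $t_0$.* One has $\bar P^\top(\bar P-\Pi_{4\hat\ell}\bar P)\ge|\bar P|^2-4\hat\ell|\bar P|$. By (5) and (7), the inner product of $\bar P$ with its drift is therefore at most $(-|\bar P|^2+C\nu\hat\ell|\bar P|)/\varepsilon$. Its diffusion coefficient is at most $C\nu\hat\ell$. Thus
$$\mathcal L|\bar P|^8\le\big(C(\nu\hat\ell)^8-|\bar P|^8\big)/\varepsilon.\tag{18}$$

Apply Lemma 1 with $\vartheta=\varepsilon$ to (16), and to (17) with $n=18$ and $\hat\ell\ge1$. This gives
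$$\mathbb E\|\Delta\|^{16}\le C\varepsilon^8+CE_0^{16}\exp(-t/\varepsilon),\qquad \mathbb E|\tilde y|^{18}\le C\ell(\varepsilon\ell)^9+E_0^{18}\exp(-t/\varepsilon).\tag{19}$$
Put $J=E_0/\varepsilon$ and $t_a=18\varepsilon\log J$. On $[0,t_a]$ one has $\ell\le J$. Hence (19) and the Cauchy–Schwarz inequality give $\mathbb E|\tilde y|^8\le CJ^8$ and $\mathbb E(\nu\hat\ell)^8\le CJ^{16}$ there. By (18), $\mathbb E|\bar P(t_a)|^8\le CJ^{16}$.

For $t\ge t_a$, the exponential terms in (19) are absorbed by the others. Consequently
$$\mathbb E(\nu\hat\ell)^8\le C\ell^8,\qquad \mathbb E|\tilde y|^9\le C\big(\ell(\varepsilon\ell)^9\big)^{1/2}\le C\ell(\varepsilon\ell)^4 .$$
Now use (17) with $n=8$ and $\hat\ell\ge\ell-|\tilde y|$:
$$\mathcal L|\tilde y|^8\le\frac\ell\varepsilon\Big(\frac{|\tilde y|^9}\ell+C(\varepsilon\ell)^4-|\tilde y|^8\Big).$$
Apply Lemma 1 from time $t_a$ to this inequality, with $\vartheta=\varepsilon/\ell$, and to (18). By time $t_0$ the initial terms have been multiplied by at most $J^{-16}$. Therefore, for $t\ge t_0$,
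$$\mathbb E\|\Delta\|^{16}\le C\varepsilon^8,\qquad \mathbb E|\tilde y|^8\le C(\varepsilon\ell)^4,\qquad \mathbb E|\bar P|^8\le C\ell^8.\tag{20}$$

*Step 4: a corrector for the attitude error.* From (10),
$$dp=\Big(\Delta V+\bar R\tilde b_V+\frac{R\tilde y-p+(\mathcal A\Delta)\hat y}{\hat\theta}-\frac{\bar P-\Pi_{4\hat\ell}\bar P}\varepsilon\Big)dt+\bar R\,dM_V+\frac\varepsilon{\hat\theta}\,dN\,\hat y .$$
The terms linear in $\Delta$ are too large to bound in absolute value, but they average out. Let $\Psi(s,t)$ be the transition operator of $\dot\Delta=\mathcal N\Delta$. Since ${\rm Tr}(\Delta^\top\mathcal A\Delta)\le|\Delta_1||\Delta_3|\le\|\Delta\|^2/2$, it satisfies $\|\Psi(s,t)\|_{\rm op}\le\exp(-(s-t)/(2\varepsilon))$ for $s\ge t$. Define deterministic linear maps from $\mathbb R^{3\times3}$ to $\mathbb R^3$ by
$$H\Delta=\Delta V+\frac{(\mathcal A\Delta)y}\theta,\qquad K(t)=\int_t^\infty H(s)\Psi(s,t)\,ds .$$

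Let $\kappa=D(\ell)/\theta$, so that $1\le\kappa\le\varepsilon\ell/\theta\le2\ell^{1/3}$. By (5), $\|H\|_{\rm op}\le2\kappa/\varepsilon$ and $\kappa(s)\le\kappa(t)(1+(s-t)/\varepsilon)$ for $s\ge t$. Hence $\|K\|_{\rm op}\le C\kappa$. Also $\dot K=-H-K\mathcal N$, so (15) gives
$$d(K\Delta)=-H\Delta\,dt+K\big(\bar R[\tilde b_\Omega dt+dM_\Omega]_\times+dN\big).$$
The corrected error $\xi=p+K\Delta$ therefore satisfies
$$d\xi=\Big(-\frac\xi{\hat\theta}+w-\frac{\bar P-\Pi_{4\hat\ell}\bar P}\varepsilon\Big)dt+B\,d\beta,\tag{21}$$
where $B$ collects the noise terms and
$$w=\bar R\tilde b_V+K(\bar R[\tilde b_\Omega]_\times)+\frac{R\tilde y+K\Delta}{\hat\theta}+(\mathcal A\Delta)\Big(\frac{\hat y}{\hat\theta}-\frac y\theta\Big).$$
The ratio $\hat\theta/\theta$ lies between $1$ and $\hat\ell/\ell$. This gives $|\hat y/\hat\theta-y/\theta|\le2|\tilde y|/\hat\theta$, and thus
$$|w|\le C\nu\kappa|\tilde b|+C\,\frac{\nu|\tilde y|+\kappa\|\Delta\|}{\hat\theta},\qquad \|B\|\le C\nu\Big(\kappa+\frac{\varepsilon\hat\ell}{\hat\theta}\Big).\tag{22}$$

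*Step 5: the position state.* At each time $t\ge t_1$, let $\mathcal G$ be the event that $|\tilde y|\le\ell/2$ and $|K\Delta|\le\ell$. Markov's inequality for eighth moments and (20) give $\mathbb P(\mathcal G^c)\le C(\varepsilon/\ell)^4$.

On $\mathcal G$, both $\hat\ell/\ell$ and $\hat\theta/\theta$ lie in $[1/2,3/2]$. The point $\bar P-\xi=P-K\Delta$ lies in the ball of radius $4\hat\ell$, so $\xi^\top(\bar P-\Pi_{4\hat\ell}\bar P)\ge0$. By (21),
$$\mathcal L|\xi|^2\le-\frac{|\xi|^2}{\hat\theta}+\hat\theta|w|^2+\|B\|^2\qquad\text{on }\mathcal G .$$

On $\mathcal G^c$, put $Y=\ell+|\tilde y|+|\bar P|$. By (7) and (22), each of $|\xi|$, $\varepsilon|w|$ and $\|B\|$ is at most $C\nu Y$. So $\mathcal L|\xi|^2+|\xi|^2/\theta\le C\nu^2Y^2/\varepsilon$ there.

Together these give $\mathcal L|\xi|^2\le(f-|\xi|^2)/(3\theta/2)$, where
$$f=C\Big(\nu^2D(\ell)^2|\tilde b|^2+\nu^2|\tilde y|^2+\kappa^2\|\Delta\|^2+\nu^2F(\ell)+\frac\theta\varepsilon\,\nu^2Y^2\mathbf 1_{\mathcal G^c}\Big).$$
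Hölder's inequality with exponents $4,4,2$ and (20) give $\mathbb E[\nu^2Y^2\mathbf 1_{\mathcal G^c}]\le C\varepsilon^2$. The other terms are bounded by (20) and the Cauchy–Schwarz inequality. Hence $\mathbb Ef\le C(F(\ell)+\delta^2D(\ell)^2)$.

Apply Lemma 1 from time $t_1$ with $\vartheta=3\theta/2$, so that $\Phi=\exp(-3\tau/4)$. The initial term is at most
$$C\ell(t_1)^2\exp(-\tau)\le C\ell(t)^2\exp(-14\tau/15)\le C\ell(t)^2\Phi .$$
Since $\mathbb E|K\Delta|^2\le C\varepsilon\ell$, it follows that
$$\mathbb E|p|^2\le C\big(F(\ell)+\delta^2D(\ell)^2+\ell^2\Phi\big).\tag{23}$$
Moreover $\tau\to\infty$, because $\theta\le\varepsilon\ell$ grows at most linearly in time. Thus $\ell^2\Phi\le\ell(t_1)^2\exp(\tau/15-3\tau/4)\to0$. The bound on $\Phi$ for $\ell\le L$ follows from $\theta\le\varepsilon L$.

*Step 6: the estimate on $\mathbb{SE}(3)$.* By (6) and (11), $\tilde P=-R\tilde y$, so (20) proves (13). Comparing $\hat R$ with $S=R$ in (11) gives
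$$\|\hat R-\bar R\|^2+|\hat P-\bar P|^2\le\|\Delta\|^2+|R\tilde y-p|^2.\tag{24}$$
With (20) and (23), this proves (14).

For the attitude, it suffices to show that
$$\|\hat R-\bar R\|\le\|\Delta\|+4(|\tilde y|+|p|)/\ell.\tag{25}$$
If $|P|\le1$, this follows from (24). If $|P|>1$, let $G$ be a rotation of least angle taking the direction of $R\hat y$ to that of $\bar P$, with $G=I$ if either vector vanishes. Then $GR$ minimizes the second term in (11), so
$$\|\hat R-\bar R\|\le\|GR-\bar R\|\le\|G-I\|+\|\Delta\|.$$
When both vectors are nonzero, $\|G-I\|$ is $\sqrt2$ times the distance between their unit vectors. These unit vectors lie within $2|\tilde y|/|P|$ and $2|p|/|P|$ of $P/|P|$, respectively. Since $|P|\ge\ell/\sqrt2$, (25) follows. Finally, $F(\ell)+\delta^2D(\ell)^2\le C\varepsilon\ell^2$, so (20), (23) and (25) give (12). ∎

**Remark 1.** The setting analyzed in [1] has exact landmark and direction readings and $\ell\le L$. There $\Lambda=0$, so $\varepsilon$ can be taken arbitrarily small, and the ultimate bounds tend to zero with it. This conclusion does not even need the speed bound, because (16) and (17) do not involve $V$. Take $\hat R$ to be a rotation nearest to $\bar R$, and $\hat P=\hat R\hat y$. Integrating (16) and (17) with $\ell\le L$ gives $\mathbb E\|\tilde R\|_I\le C\varepsilon$ and $\mathbb E|\tilde P|^2\le C\varepsilon L^{10/9}$ for $t\ge t_0$, from every initial state. Unlike the filter in [1], this one needs no covariance estimate.

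### 4.2 Nonlinear Stochastic Pose Filter with Bias Estimation

The following estimator uses two directions and a fixed number of running sums. For $T=1,2,4,\dots$, divide $[T,2T]$ into $n=\lceil T^{8/7}\rceil$ blocks $I_0,\dots,I_{n-1}$ of length $h=T/n$.

Let $W_j$, $U_j$ and $h\check y_j$ be the increments of $W$, $U$ and $z_0$ over $I_j$. Let $(h/2)\check a_{1j}$ be the increment of $z_1$ over the first half of $I_j$, and $(h/2)\check a_{2j}$ that of $z_2$ over the second half. Put $\check R_j=[\check a_{1j},\check a_{2j},\check a_{1j}\times\check a_{2j}]^\top$. Set $\hat b=0$ on $[0,2)$, and on $[2T,4T)$ set
$$\hat b_\Omega=\Pi_\Gamma\Big(\frac1T\sum_{j=1}^{n-1}\big(W_j-\Upsilon_a(\check R_{j-1}^\top\check R_j)\big)\Big),$$
$$\hat b_V=\Pi_\Gamma\Big(\frac1T\sum_{j=1}^{n-1}\big(U_j-(W_j-h\hat b_\Omega)\times\check y_{j-1}\big)\Big).$$

**Theorem 2.** Let Assumptions 1 and 2 hold, with $b$ constant and $\Omega$ bounded. Then
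$$\mathbb E|\tilde b(t)|^2\le C'\,t^{-2/7}\sup_{s\le t}\ell(s)^2\qquad(t\ge2),\tag{26}$$
where $C'$ depends only on $\Gamma$, $\Lambda$ and the bounds on $\Omega$ and $V$. Suppose also that $\ell\le L$, and run (8)–(11) with this $\hat b$ and $\mu=0$. Then, for $m=2$ or $3$ and every initial state,
$$\limsup_{t\to\infty}\mathbb E\|\tilde R\|_I\le C\varepsilon,\qquad \limsup_{t\to\infty}\mathbb E\big(|\tilde P|^2+|P-\hat P|^2\big)\le C\varepsilon L,\tag{27}$$
where $C$ depends only on $\Gamma$ and $\Lambda$.

**Proof.** Write $O(\cdot)$ for bounds in $L^2(\mathbb P)$ with constants of the type $C'$. Let $s_j$ be the left end of $I_j$, and let $R_j=R(s_j)$. Note that $T^{-1/7}/2\le h\le T^{-1/7}$.

The two directions are read on successive half-blocks, so the cross product of their noises has conditional mean zero. Thus $\check R_j=S_j+\eta_j$, where $S_j=R_j+r_j$ is deterministic and $r_j=O(h)$. Given the past at $s_j$, the matrix $\eta_j$ has mean zero and second moment at most $Ch^{-2}$. The sums $\sum\check R_{j-1}^\top\eta_j$ and $\sum\eta_{j-1}^\top S_j$ are sums of martingale differences, so
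$$\sum\check R_{j-1}^\top\check R_j=\sum S_{j-1}^\top S_j+O(\sqrt n\,h^{-2}).$$
Using $R_j-R_{j-1}=O(h)$ and $\Upsilon_a(A^\top)=-\Upsilon_a(A)$,
$$\Upsilon_a(S_{j-1}^\top S_j)=\int_{I_{j-1}}\Omega\,ds+\Upsilon_a(R_j^\top r_j)-\Upsilon_a(R_{j-1}^\top r_{j-1})+O(h^2).$$
The middle terms telescope, so the sum over $j$ is $\int_T^{2T}\Omega\,ds+O(Th)$. Also $\sum W_j=\int_T^{2T}\Omega\,ds+Tb_\Omega+O(\sqrt T)$. Projection does not increase the distance to $b_\Omega$. Hence
$$\tilde b_\Omega=O(h+T^{-1/2}h^{-5/2})=O(T^{-1/7}).$$

Next let $L_T=\sup_{[T,2T]}\ell$, so that $\dot y=O(L_T)$. Then $\check y_j$ is the sum of $y(s_j)$, a deterministic $O(hL_T)$ term, and a martingale difference of conditional second moment at most $C/h$. Write $W_j-h\hat b_\Omega=\omega_j+h\tilde b_\Omega+M_j$, where $\omega_j=\int_{I_j}\Omega\,ds$ and $M_j$ is the increment of $M_\Omega$. Orthogonality of martingale differences and $|\tilde b_\Omega|\le2\Gamma$ give
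$$\sum\omega_j\times\check y_{j-1}=\int_T^{2T}\Omega\times y\,ds+O(ThL_T+\sqrt T),$$
$$h\tilde b_\Omega\times\sum\check y_{j-1}=O(T^{6/7}L_T+\sqrt T),\qquad \sum M_j\times\check y_{j-1}=O\big(L_T\sqrt{T/h}\big).$$
Since $V=\dot y+\Omega\times y$,
$$\sum U_j=\int_T^{2T}\Omega\times y\,ds+Tb_V+O(L_T+\sqrt T).$$
Subtracting gives $\tilde b_V=O(L_TT^{-1/7})$, which proves (26).

If $\ell\le L$, then (26) and the boundedness of $\tilde b$ give $\mathbb E|\tilde b|^4\to0$. So $\delta$ in Theorem 1 can be made arbitrarily small by increasing $t_1$. For $\mu=0$ one has $F(\ell)=\varepsilon\ell$, and (27) follows. ∎

## 5. Lower Bounds for Arbitrary Pose Estimators

Let $\varepsilon\le1/60$, $L\ge2$ and $\mu\in[0,1]$. Let $(M,N_0,\dots,N_m)$ be a standard Brownian motion, so that $\Gamma=\Lambda=1$. Denote by $\mathcal C$ the class of motions and *constant* biases with $\ell\le L$, $|V|\le1/(60\varepsilon)$ and $|b|^2\le\mu$. No common bound is imposed on $\Omega$.

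**Theorem 3.** There is an absolute constant $c>0$ such that, for every $t\ge\varepsilon L$ and every estimate $(\hat R,\hat P)\in\mathbb{SE}(3)$ of $\boldsymbol T(t)$ from the data on $[0,t]$,
$$\sup_{\mathcal C}\mathbb E\|\tilde R\|_I\ge c\varepsilon,\qquad \sup_{\mathcal C}\mathbb E|\tilde P|^2\ge c\varepsilon L,\qquad \sup_{\mathcal C}\mathbb E|P-\hat P|^2\ge c\,\varepsilon L(1+\mu\varepsilon L)^{1/3}.$$
For $t\ge C\varepsilon L\log(L/\varepsilon)$, the filter (8)–(11) with $\hat b=0$ and zero initial state attains the first two bounds up to absolute constants. If $m=3$ or $\mu=0$, it attains the third as well.

**Proof.** Attainment follows from Theorem 1 with $\delta^2=\mu$ and $t_1=t_0$, because $\Phi\le\varepsilon/L$ at the stated times.

For the lower bounds, apply Lemma 2 to three pairs of hypotheses. Let $r\in\{1,L/2\}$. In the first two pairs $b=0$, and the first hypothesis is rest at $R=I$, $P=re_1$. The second hypothesis has $R=\exp(\varphi[e_3]_\times)$. Here $\varphi$ rises linearly from $0$ to $A=\frac18\sqrt{\varepsilon/r}$ on $[t-h,t]$ and is constant elsewhere.

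*Pair 1: turning in place.* Keep $P=re_1$, and take $h=\varepsilon/r$. Then
$$2\mathcal K\le A^2/h+(2+r^2)A^2h/\varepsilon^2\le1/16 .$$
At time $t$, $\|\partial R\|\ge A$ and $|\partial y|\ge rA/2$. The choice $r=1$ gives the attitude bound. Since $|\tilde P|=|y-\hat R^\top\hat P|$, the choice $r=L/2$ gives the bound on $\tilde P$.

*Pair 2: turning about the landmark.* Take $r=L/2$, $P=rRe_1$ and $h=\varepsilon r$. Now $\partial y=0$ and $V=r\dot\varphi e_2$. The speed is at most $1/(8\sqrt{\varepsilon r})\le1/(60\varepsilon)$, and
$$2\mathcal K\le(1+r^2)A^2/h+2A^2h/\varepsilon^2\le1/16 .$$
Since $|\partial P(t)|\ge rA/2$, the position risk is at least $c\varepsilon L$. This proves the third bound when $\mu\varepsilon r<1$.

*Pair 3: a bias hidden by spinning.* Let $r=L/2$ and $\mu\varepsilon r\ge1$. Put
$$\gamma=\sqrt{\mu/2},\qquad h=(\varepsilon r/\gamma)^{2/3}\le2^{1/3}\varepsilon r,\qquad t_*=t-h>0 .$$
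Under the first hypothesis $b=0$ and $P_0=re_1$. The body makes $k$ full turns about the line of sight and then stops:
$$R_0(s)=\exp\big(2\pi k\min\{s/t_*,1\}[e_1]_\times\big).$$
Under the second hypothesis $R_1=GR_0$ and $P_1=GP_0$, where
$$\dot G=(\gamma/r)\,G[R_0e_3]_\times,\qquad G(0)=I .$$
Both motions have $y=re_1$. Their velocities satisfy $\Omega_1=\Omega_0+(\gamma/r)e_3$, $V_0=0$ and $V_1=\gamma e_2$.

Give the second motion the constant bias $b=-(\gamma e_3/r,\ \gamma e_2)$. Both hypotheses then belong to $\mathcal C$. Their velocity and landmark readings have identical drifts, so
$$2\mathcal K=\varepsilon^{-2}\int_0^t\|G-I\|^2ds .$$

As $k\to\infty$, the integral of $R_0e_3$ over $[0,s]$ tends to zero uniformly for $s\le t_*$. Since $G$ and $\dot G$ are bounded independently of $k$, integration by parts shows that $G\to I$ uniformly on $[0,t_*]$. For $s\ge t_*$,
$$G(s)=G(t_*)\exp\big((\gamma/r)(s-t_*)[e_3]_\times\big).$$
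Hence $\limsup_k2\mathcal K\le2\gamma^2h^3/(3\varepsilon^2r^2)=2/3$. The rotation angle of $G(t)$ tends to $\gamma h/r=(\gamma\varepsilon^2/r)^{1/3}\le1$.

For large $k$, therefore, $\mathcal K\le1$ and $|\partial P(t)|\ge\gamma h/2$. Since $(\gamma h)^2=(\mu/2)^{1/3}(\varepsilon r)^{4/3}$, Lemma 2 gives the third bound. ∎

**Remark 2.** Pairs 1 and 2 have no bias and satisfy $|\Omega|\le\sqrt{L/\varepsilon}$. The orders in (27) are therefore optimal whenever angular velocities of this size are admitted. Pair 3 needs fast spinning, which is consistent with Theorem 2.

**Remark 3.** Some speed limit is needed to improve on the order $\varepsilon L^2$. Compare $R=I$ with a turn about $e_3$ through the angle $\sqrt\varepsilon$, made at constant rate during $[t-2\varepsilon,t-\varepsilon]$. In both cases let $y=0$ until $t-\varepsilon$, let $y$ then move linearly to $(L/2)e_1$ at time $t$, and put $P=Ry$. The speed is at most $L/(2\varepsilon)$, $2\mathcal K\le5$, and $|\partial P(t)|\ge L\sqrt\varepsilon/4$. By Lemma 2, every estimator has position risk at least $c\varepsilon L^2$ on this pair.

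## 6. Conclusion

The semi-global boundedness theorem of [1] has been replaced by global mean-square bounds that allow noise in every sensor, time-varying velocity bias and unbounded trajectories. The bounds assume bounded speed, a motion independent of the noise, and unbiased landmark and direction sensors. At range at most $L$, the minimax orders are $\varepsilon$ for attitude and $\varepsilon L$ for the translational group error. With three directions, the minimax order for inertial position is $\varepsilon L(1+\mu\varepsilon L)^{1/3}$. When the range and angular velocity are bounded, a constant bias is identified and the ultimate position error falls to $O(\varepsilon L)$.

Two points are not settled. With only two directions and an uncompensated bias, (14) contains a term $\delta^2\varepsilon^2\ell^2$ that Theorem 3 does not match. The rate in (26) is not claimed to be optimal.
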